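\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf A Second Moment Proof of the Central Limit Theorem\\
for the Fractional Derivative of an Empirical Distribution Function.}

\vspace{4mm}
{\sc Abstract.}
\end{center}

We give a short proof of the Central Limit Theorem in $L_q(dF)$,
$1\le q<1/\alpha$, stated by Ostrovsky and Sirota for the empirical fractional
derivative of order $\alpha<1/2$. Tightness follows from the additivity of the
variance and two elementary estimates of Haar coefficients. No limit theorem in
Banach spaces, no symmetrization and no inequality of Khintchine or Rosenthal
type is used.

The original statement needs two corrections, in the covariance and in the class
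of admissible distributions $F$. We show that our proof applies to every $F$ for
which the conclusion is true.

\vspace{3mm}
{\it Key words and phrases:} Riemann--Liouville derivative, empirical
reliability function, Central Limit Theorem, Lebesgue--Riesz space, Haar
coefficients, tightness.

\vspace{2mm}
{\it Mathematics Subject Classification:} primary 60F17; secondary 60B12, 62G20.

\section{Notations. Statement of problem.}

A fractional derivative of order $\alpha<1/2$ of a distribution function can be
estimated at the rate $n^{-1/2}$. The main theorem of Ostrovsky and Sirota
\cite[Theorem 3.1]{OS} describes the error: after normalization it converges
weakly in $L_q(dF)$, for all $1\le q<1/\alpha$, to a Gaussian process.

\vspace{2mm}
{\bf Our aim is to prove this theorem with second moments only, in the whole
range of $q$.}
\vspace{2mm}

The proof in \cite{OS} checks a moment condition and then quotes the Central
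Limit Theorem (CLT) in $L_q$ from \cite{LT}. The shortest route known to us is of
the same kind. It goes through the CLT in spaces of type 2, due to
Hoffmann-J{\o}rgensen and Pisier \cite{HP}, and the type 2 property of $L_q$,
$q\ge2$. When written out, it needs symmetrization, Khintchine's inequality (or a
substitute for it) and an approximation by finite-dimensional random vectors. We
replace all of this by the one line (3.2), which is possible because each summand
is monotone to the right of its singularity.

The tools are old. Haar coefficients were used by Oliveira and Suquet \cite{OSu}
to prove tightness of the ordinary empirical process in $L_2(0,1)$; this is the
closest work in method. Measuring an empirical process in a Hilbert norm of
Sobolev type goes back at least to Gin\'e \cite{Gine}, and deducing a CLT by
passing through a smaller space is a standard device, cf.\ \cite{Zinn}. Lemma 2.1
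below is a dyadic form of the compact Sobolev embedding, and Lemma 2.2 is the
familiar bound of Haar coefficients by total variation. What we add is the
observation that together they give the full range $q<1/\alpha$, for every
admissible $F$.

\vspace{2mm}
We turn to the details. Fix $\alpha\in(0,1/2)$. As in \cite{OS}, let $K$ be the
class of distribution functions which map some interval
$(a,b)\subset(0,\infty)$ homeomorphically onto $(0,1)$. Let
$\xi=\xi_1,\xi_2,\ldots$ be independent with distribution function $F\in K$. Put
$G=1-F$ and $G_n(x)=n^{-1}\sum_{i\le n}I(\xi_i\ge x)$. The Riemann--Liouville
derivative is
\[
D^\alpha g(x)=\frac1{\Gamma(1-\alpha)}\,\frac{d}{dx}\int_0^x\frac{g(t)\,dt}{(x-t)^\alpha}.
\]
Write $z_+^{-\alpha}=z^{-\alpha}$ for $z>0$ and $z_+^{-\alpha}=0$ for $z\le0$,
and set
\[
X_i(x)=(x-\xi_i)_+^{-\alpha},\qquad X=X_1,\qquad m(x)=\E X(x).
\]
Since $\int_0^xI(\xi<t)(x-t)^{-\alpha}dt=\int_0^xX(t)\,dt$, we have for almost
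all $x>0$
\[
\Gamma(1-\alpha)D^\alpha G_n(x)=x^{-\alpha}-\frac1n\sum_{i=1}^nX_i(x),\qquad
\Gamma(1-\alpha)D^\alpha G(x)=x^{-\alpha}-m(x).
\]
We always take these versions of the derivatives; the choice matters only if $F$
has a singular component. The normalized error is then
\begin{equation}
\zeta_n:=\sqrt n\,(D^\alpha G_n-D^\alpha G)=-\frac{S_n}{\Gamma(1-\alpha)},
\qquad S_n:=\frac1{\sqrt n}\sum_{i=1}^n(X_i-m).
\end{equation}

We say that {\it the CLT holds in $L_q(dF)$} if the $\zeta_n$ are random elements
of this space and converge weakly in it to a centered Gaussian element with
covariance function
\begin{equation}
R(x,y)=\Gamma(1-\alpha)^{-2}\,\Cov\big(X(x),X(y)\big).
\end{equation}

Two points of the statement in \cite{OS} have to be corrected.

{\bf 1.} The processes in \cite{OS} are defined for the uniform law $F(x)=x$, on
the ground that the problem does not depend on $F\in K$. It does depend on $F$,
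and for some $F\in K$ the CLT fails in every $L_q(dF)$; see Example 4.1. We prove
the theorem for the uniform law, and also for every other $F\in K$ for which it
is true.

{\bf 2.} For the uniform law, (1.2) reads
\begin{equation}
\Gamma(1-\alpha)^2R(x,y)=\int_0^{\min(x,y)}\frac{dt}{(x-t)^\alpha(y-t)^\alpha}
-\frac{(xy)^{1-\alpha}}{(1-\alpha)^2}.
\end{equation}
Formula (3.2) of \cite{OS} omits the factor $\Gamma(1-\alpha)^2$ and has
$\min(x,y)^{1-2\alpha}/(1-2\alpha)$ in place of the integral. For $x,y>0$ these
two expressions agree only when $x=y$.

\section{Two estimates of Haar coefficients.}

This section is deterministic, and $\|\cdot\|_p$ is the norm of $L_p(0,1)$. For a
dyadic interval $I\subset[0,1]$ with left and right halves $I^-$, $I^+$ put
\[
a_I(f)=\int_{I^-}f-\int_{I^+}f .
\]
For $j\ge0$ let $a_j(f)$ be the vector of the $2^j$ numbers $a_I(f)$ with
$|I|=2^{-j}$. We denote the $\ell_p$ norm of a vector by $|\cdot|_p$; it does not
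increase with $p$.

Fix $2\le q<r<\infty$ and a number $\beta$ with $1-1/q<\beta<1-1/r$. Define
\begin{equation}
N(f)^2=\Big(\int_0^1f\Big)^2+\sum_{j\ge0}4^{\beta j}\,|a_j(f)|_2^2\ \in[0,\infty].
\end{equation}

{\bf Lemma 2.1.} {\it For every $A>0$ the set $B_A=\{f\in L_q:N(f)\le A\}$ is
compact in $L_q(0,1)$.}

\vspace{2mm}
{\bf Proof.} Let $P_j$ be the averaging over the dyadic intervals of length
$2^{-j}$. Then $P_jf\to f$ in $L_q$, since this is true for continuous $f$ and
the $P_j$ are contractions. On an interval $I$ of length $2^{-j}$ we have
$|P_{j+1}f-P_jf|=2^j|a_I(f)|$. Hence, with $\delta=\beta-1+1/q>0$,
\[
\|P_{j+1}f-P_jf\|_q=2^{j(1-1/q)}|a_j(f)|_q\le2^{j(1-1/q)}|a_j(f)|_2\le2^{-\delta j}N(f).
\]
Summing over $j\ge J$ gives
\begin{equation}
\|f-P_Jf\|_q\le\frac{2^{-\delta J}}{1-2^{-\delta}}\,N(f).
\end{equation}
The case $J=0$, with $\|P_0f\|_q\le N(f)$, shows that $B_A$ is bounded. As each
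$P_J$ has finite rank, (2.2) shows that $B_A$ is totally bounded. It is closed
because $N^2$ is a sum of non-negative continuous functions on $L_q$.
\hfill$\Box$

\vspace{3mm}
{\bf Lemma 2.2.} {\it Let $s\in(0,1)$, and let $g\ge0$ in $L_r(0,1)$ vanish on
$(0,s]$ and be non-increasing on $(s,1)$. Then $N(g)\le C\|g\|_r$, where $C$
depends only on $r$ and $\beta$.}

\vspace{2mm}
{\bf Proof.} Let $w_1,w_2,\ldots$ be the integrals of $g$ over the consecutive
dyadic intervals of length $2^{-j-1}$. They vanish before the interval containing
$s$, and form a non-increasing sequence after it. So the non-negative sequence
$(w_k)$ rises to its maximum and then falls, and its variation is at most twice
that maximum. Using H\"older's inequality in the last step, we get
\[
|a_j(g)|_2\le|a_j(g)|_1\le\sum_k|w_k-w_{k+1}|\le2\max_kw_k\le2\cdot2^{-j(1-1/r)}\|g\|_r .
\]
Thus we may take $C^2=1+4\sum_{j\ge0}4^{-j(1-1/r-\beta)}<\infty$. \hfill$\Box$

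\section{Main result: the CLT in the Lebesgue--Riesz norm.}

From now on $\|\cdot\|_p$ is the norm of $L_p(dF)$, and
\begin{equation}
M_r:=\big(\E\|X\|_r^2\big)^{1/2}.
\end{equation}

{\bf Theorem 3.1.} {\it Let $F\in K$ and $0<\alpha<1/2$.

{\bf A.} If $M_r<\infty$ for some $r\in(2,\infty)$, then the CLT holds in
$L_q(dF)$ for all $1\le q<r$.

{\bf B.} If $F$ is the uniform law, or more generally has a bounded density, then
the CLT holds in $L_q(dF)$ for all $1\le q<1/\alpha$.}

\vspace{2mm}
{\bf Proof.} {\bf A.} Since $L_2(dF)$ embeds continuously in $L_q(dF)$ for $q<2$,
we may assume $2\le q<r$. The function $X$ is jointly measurable, and
$\|m\|_r\le\E\|X\|_r\le M_r$ by Minkowski's inequality. So $X$ and $S_n$ are
random elements of the separable space $L_q(dF)$. The substitution $u=F(x)$
identifies $L_p(dF)$ isometrically with $L_p(0,1)$ for every $p$. It turns $X$
into a function of the kind considered in Lemma 2.2, with $s=F(\xi)$.

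{\it Tightness.} For every continuous linear functional $\ell$ on $L_q$,
additivity of the variance gives $\E\,\ell(S_n)^2=\Var\ell(X)\le\E\,\ell(X)^2$.
By (2.1), $N^2$ is a sum of squares of such functionals. Therefore, by Lemma 2.2,
\begin{equation}
\E N(S_n)^2\le\E N(X)^2\le C^2M_r^2 .
\end{equation}
Chebyshev's inequality gives $\Prob(S_n\notin B_A)\le C^2M_r^2/A^2$ for all $n$,
and $B_A$ is compact by Lemma 2.1. So the sequence $S_n$ is tight.

{\it The limit.} By the one-dimensional CLT, $\ell(S_n)$ converges in law to a
centered normal variable with variance $\Var\ell(X)$. Hence every weak limit point
of $S_n$ has the characteristic functional $\exp(-\Var\ell(X)/2)$. This functional
determines the law, so by Prokhorov's theorem $S_n$ converges weakly to a centered
Gaussian element. Finally, write $\ell(f)=\int f\varphi\,dF$ with
$\varphi\in L_{q'}(dF)$, $1/q+1/q'=1$. Since
$\E(\int X|\varphi|\,dF)^2\le M_r^2\|\varphi\|_{q'}^2$, Fubini's theorem gives
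\[
\Var\ell(X)=\iint\Cov\big(X(x),X(y)\big)\,\varphi(x)\varphi(y)\,dF(x)\,dF(y).
\]
In view of (1.1), the limit of $\zeta_n$ has covariance (1.2).

{\bf B.} Choose $r$ with $\max(2,q)<r<1/\alpha$. If the density is at most $L$,
then, since $X\le1$ outside $(\xi,\xi+1)$,
\[
\|X\|_r^r\le1+L\int_0^1z^{-\alpha r}dz=1+\frac L{1-\alpha r}.
\]
So $M_r<\infty$, and part A applies. \hfill$\Box$

\vspace{3mm}
{\bf Remark 3.1.} For the uniform law the limit has continuous paths, as asserted
in \cite{OS}. Indeed, a centered Gaussian process $\zeta$ with covariance (1.3)
satisfies
\[
\Gamma(1-\alpha)^2\,\E\big(\zeta(x)-\zeta(y)\big)^2
\le\int_{\mathbb R}\big[(x-t)_+^{-\alpha}-(y-t)_+^{-\alpha}\big]^2dt
=c_\alpha|x-y|^{1-2\alpha}
\]
by scaling, with $c_\alpha<\infty$. By Kolmogorov's criterion it has a continuous
version. The law of this version in $L_q(0,1)$ has the same characteristic
functional as the limit of $\zeta_n$.

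\vspace{2mm}
{\bf Remark 3.2.} There is one reading in which the theorem is free of $F$.
Replace $\xi_i$ and $x$ by $F(\xi_i)$ and $F(x)$ in the definition of $X_i$. By
the isometry used above, this is the uniform case. So these modified processes
converge in $L_q(dF)$ for every $F\in K$ and all $1\le q<1/\alpha$.

\section{Necessity of the condition on $F$.}

The proof of the CLT is complete. This section only shows that no generality has
been lost. We use the following classical necessary condition
\cite[Section 10.1]{LT}: {\it if $Y_i$ are i.i.d.\ random elements of a separable
Banach space and $n^{-1/2}\sum_{i\le n}Y_i$ converges weakly, then
$\E\|Y_1\|^s<\infty$ for all $0<s<2$.}

\vspace{3mm}
{\bf Theorem 4.1.} {\it Let $F\in K$ and $1\le p<\infty$. Suppose that the
$\zeta_n$ are random elements of $L_p(dF)$ and converge weakly in it. Then

{\bf A.} $F$ satisfies the H\"older condition with exponent $\alpha/2$;

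{\bf B.} $M_r<\infty$ whenever $2<r<p$.

\noindent Consequently, the CLT holds in $L_q(dF)$ for all $1\le q<1/\alpha$ if
and only if $M_r<\infty$ for all $2<r<1/\alpha$.}

\vspace{2mm}
{\bf Proof.} Put $k_t(x)=(x-t)_+^{-\alpha}$. Since $k_\xi-m\in L_p(dF)$ almost
surely and $F$ has no atoms, there are $t<t'$ such that $k_t-m$ and $k_{t'}-m$
lie in $L_p(dF)$. Everywhere $\min(k_t,k_{t'})\le(t'-t)^{-\alpha}$, so
\[
0\le m\le|k_t-m|+|k_{t'}-m|+(t'-t)^{-\alpha},
\]
and $m\in L_p(dF)$. The necessary condition, applied to $Y_i=X_i-m$, now gives
\begin{equation}
\E\|X\|_p^s<\infty,\qquad0<s<2.
\end{equation}

{\bf A.} For every $v$ and $h>0$,
\[
\E\|X\|_1\ge\iint_{v<t<x<v+h}\frac{dF(t)\,dF(x)}{(x-t)^\alpha}
\ge\frac{\big(F(v+h)-F(v)\big)^2}{2h^\alpha}.
\]
The left side is finite by (4.1), so $F(v+h)-F(v)\le c\,h^{\alpha/2}$.

{\bf B.} By part A, the $dF$-measure of the set $\{x:X(x)>y\}$ is
\[
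F(\xi+y^{-1/\alpha})-F(\xi)\le c\,y^{-1/2},\qquad y>0.
\]
Hence $\int X^{1/4}dF\le c_1$ with a non-random constant $c_1$. Write
$r=(1-\theta)/4+\theta p$, where $0<\theta<1$. H\"older's inequality gives
$\|X\|_r^r\le c_1^{1-\theta}\|X\|_p^{\theta p}$. Since $\theta p<r$, we may take
$s=2\theta p/r$ in (4.1) and obtain $M_r<\infty$.

The last assertion follows from part B and Theorem 3.1.A. \hfill$\Box$

\vspace{3mm}
{\bf Example 4.1.} The distribution function $F(x)=1/\ln(e/x)$, $0<x\le1$,
belongs to $K$, is absolutely continuous, and satisfies no H\"older condition at
the origin. By Theorem 4.1.A the CLT fails for it in every $L_q(dF)$,
$1\le q<\infty$, whatever $\alpha\in(0,1/2)$ is.

\section{Concluding remarks.}

{\bf A. Range of the exponent.} For the uniform law and $q\ge1/\alpha$, the
function $m$ is bounded, while $\int X^q\,dx=\infty$ almost surely. Since the
$X_i$ are non-negative, $\zeta_n\notin L_q(0,1)$ almost surely. So the range in
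Theorem 3.1.B cannot be enlarged.

\vspace{2mm}
{\bf B. Non-asymptotic bound.} Combining (3.2) with the case $J=0$ of (2.2) gives
\[
\sup_n\E\|S_n\|_q^2\le\Big(1+\frac1{1-2^{-\delta}}\Big)^2C^2M_r^2,\qquad2\le q<r .
\]
This bound and the tightness of $S_n$ use only the pairwise independence of the
sample. Full independence enters only through the one-dimensional CLT.

\vspace{2mm}
{\bf C. Comparison with the general theory.} The theorem of \cite{HP} is more
general than Theorem 3.1.A: it needs no monotonicity and allows $q=r$. Our
argument does not reprove it. It shows that the theorem of \cite{OS} does not need
it, because the range $q<1/\alpha$ is open and the gap between $q$ and $r$ makes
the two geometric series of Section 2 converge.

\end{document}
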